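\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\blambda}{\boldsymbol{\lambda}}
\newcommand{\cI}{\mathcal{I}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\large \bf SHARP THRESHOLDS FOR UCB CONFIDENCE\\
COEFFICIENTS AT SMALL AND LARGE ARM SIZES}

\bigskip
{\bf Abstract}
\end{center}

Chan and Hu (2019) showed that with $K$ arms, the confidence coefficient $\log n$ of UCB should be lowered to about $\log(n/K)$.
We determine how much further it can be lowered, among coefficients that are common to all arms, increase with the sample size $n$, and are at most $[1+o(1)]\log(n/K)$.
For unit variance normal, Bernoulli and Poisson rewards with means in a compact interval, we give a necessary and sufficient condition for uniform optimality as $n/K\to\infty$.
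The threshold is $\log\{n/[(K+u)\sqrt u]\}$, where $u=1+\log(n/K)$.
The condition is necessary in every regular one-dimensional exponential family.
It is not always sufficient: for exponentially distributed rewards $\log(n/K)$ is already too small, and so is $\log n$ when $K$ is fixed.
We also characterize the coefficients that attain the Lai--Robbins bound for fixed $K$, and show that none of these coefficients improves Chan and Hu's worst-case constant for normal rewards with polynomially small gaps.

\section{Introduction}

Consider $K\ge2$ arms whose rewards come from a one-dimensional exponential family, with unknown means $\bmu=(\mu_1,\ldots,\mu_K)$.
Let $\mu_*=\max_k\mu_k$ and $\Delta_k=\mu_*-\mu_k$, and let $I_u(x)$ be the Kullback--Leibler information number of the distribution with mean $x$ against the one with mean $u$.
An algorithm draws $N$ rewards sequentially, $N_k$ of them from arm $k$.
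Its regret, and the constant that the regret is measured against, are
$$R_N(\bmu)=\sum_{k=1}^K\Delta_kE_{\bmu}N_k,\qquad
r(\bmu)=\sum_{k:\Delta_k>0}\frac{\Delta_k}{I_{\mu_*}(\mu_k)}.$$
For fixed $K$, the smallest regret of a uniformly good algorithm is $[1+o(1)]r(\bmu)\log N$ (Lai and Robbins, 1985).
Chan and Hu (2019) showed, for normal rewards, that $\log N$ is replaced by $\log(N/K)$ when $K$ grows polynomially in $N$.

Upper confidence bound (UCB) algorithms attain these bounds when the confidence coefficient $b_{nK}$, applied after $n$ rewards, is suitably chosen.
Several sufficient conditions are known.
Agrawal (1995) and Capp\'e et al. (2013) added a $\log\log n$ term to $\log n$, though the latter advised dropping it in practice.
Burnetas and Katehakis (1996) analyzed $\log n$ and, as Chan and Hu report, claimed that their analysis extends to all coefficients asymptotic to $\log n$.
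Chan and Hu's UCB-Large has $b_{nK}=b_{n/K}$.
For fixed $K$ they allowed $b_m=\log m+o(\sqrt{\log m})$, and for large $K$ they proved their bound after replacing $K$ by $K^{1-q}$, $q>0$.
Smaller coefficients did better in their simulations, which raises the question of how small the coefficients can be.

We answer it with conditions that are both necessary and sufficient.
Throughout, let
$$M=N/K,\qquad \ell=\log M.$$
We consider coefficients that are non-negative, common to all arms and non-decreasing in $n$.
The characterizations are among those that satisfy
\begin{equation}\label{B}
b_{NK}\le[1+o(1)]\ell\quad\mbox{as }M\to\infty,
\end{equation}
and they involve the sums
\begin{equation}\label{GH}
G_{NK}=\sum_{n=K}^{N-1}\frac{e^{-b_{nK}}}{(K+b_{nK})\sqrt{1+b_{nK}}},\qquad
H_{NK}=\sum_{n=K}^{N-1}\frac{e^{-b_{nK}}}{K}.
\end{equation}
In the table below, pointwise optimality means attaining the Lai--Robbins bound at each fixed $\bmu$.
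Uniform optimality means that $R_N(\bmu)\le[1+o(1)]r(\bmu)\ell$ uniformly over means in a compact interval.

\begin{center}
\begin{tabular}{l|ll}
Rewards & Pointwise, $K$ fixed & Uniform, $K=o(N)$\\ \hline
Bernoulli, Poisson & $b_{NK}\sim\ell$ & $G_{NK}=o(\ell)$\\
Normal, unit variances & $(\ell-b_{NK})^+=o(\sqrt\ell)$ & $G_{NK}=o(\ell)$\\
Exponential & $H_{NK}=o(\ell)$ & $H_{NK}=o(\ell)$\\
Normal, unknown variances & $H_{NK}=o(\ell)$ & (not treated)
\end{tabular}
\end{center}

For uniform optimality, $G_{NK}=o(\ell)$ is necessary and $H_{NK}=o(\ell)$ is sufficient in every regular one-dimensional family, so the table contains both extremes.
For normal and exponential rewards with a fixed gap we also find the exact first-order regret, whether or not the coefficient is optimal.
Finally, for polynomially small gaps we show that the distance between Chan and Hu's upper and lower bounds cannot be reduced by another common coefficient of logarithmic order.

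The closest earlier results are the following.
Lai (1987), whose coefficient depends on the sample size of each arm, allowed the subtraction of $\alpha\log\log$ for $\alpha<\frac32$.
His boundary crossing estimates were developed further in Lai (1988) and Maillard (2018).
Ren and Zhang (2024) showed, for normal rewards and known $N$, that a constant coefficient close to $\log N-\frac32\log\log N$ suffices uniformly in the means.
These are upper bounds, with no saving for arm size.
In the other direction, Salomon, Audibert and El Alaoui (2011) showed that a small multiple of $\log n$ causes polynomial regret, and Cowan, Honda and Katehakis (2018) showed that the Burnetas--Katehakis index is not optimal when variances are unknown.
Fan and Glynn (2021) found the polynomial order of the probability that UCB neglects the best arm.
Our lower bounds concern the same event, but they depend on its sub-polynomial factors.
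Algorithms with a separate coefficient for each arm, such as that of Lattimore (2018), are outside the class studied here.

Section 2 describes the algorithm.
Section 3 treats uniform optimality, Section 4 fixed gaps, and Section 5 polynomially decreasing gaps.
The proofs are in Sections 6 and 7.

\section{UCB with a common confidence coefficient}

Let $f_\theta(x)=e^{\theta x-\psi(\theta)}f_0(x)$ be a non-degenerate exponential family.
We assume that it is regular, that is $\Theta=\{\theta:\psi(\theta)<\infty\}$ is open.
The means then fill the interior $(a,a')$ of the convex hull of the support.
For $u\in(a,a')$ let $\theta_u$ solve $\psi'(\theta_u)=u$, let $V(u)=\psi''(\theta_u)$, and let $P_u$ refer to i.i.d. rewards with mean $u$.
For $x\in(a,a')$,
\begin{equation}\label{I}
I_u(x)=(\theta_x-\theta_u)x-\psi(\theta_x)+\psi(\theta_u)=\int_x^u\frac{w-x}{V(w)}\,dw.
\end{equation}
At a finite endpoint we take limits, so that $I_u(a)=-\log P_u(X_1=a)$.

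Let $S_s=X_1+\cdots+X_s$ and $\bar X_s=S_s/s$.
The upper confidence bound with coefficient $b\ge0$ is
$$U_s(b)=\inf\{u\in(a,a'):u\ge\bar X_s,\ sI_u(\bar X_s)\ge b\},$$
with $\inf\emptyset=a'$.
It is non-decreasing in $b$, and for $v\in(a,a')$,
\begin{equation}\label{Uv}
U_s(b)\le v\quad\Longleftrightarrow\quad\bar X_s\le v\mbox{ and }sI_v(\bar X_s)\ge b.
\end{equation}
Let $U_{ks}(b)$ be this bound for the first $s$ rewards of arm $k$.
Let $n_k=n_k(n)$ be the number of rewards from arm $k$ among the first $n$.

\smallskip
\underline{UCB}.
Draw one reward from each arm.
For $n=K,\ldots,N-1$, draw the next reward from an arm that attains
$$U_*^n=\max_{1\le k\le K}U_{kn_k}(b_{nK}).$$

The regret is governed by the probability that the confidence bound of an arm ever falls to a given level,
\begin{equation}\label{p}
p(b;\mu,v)=P_\mu(U_s(b)\le v\mbox{ for some }s).
\end{equation}
We write $p_T$ when $s$ is restricted to $s\le T$.

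\smallskip
{\sc Example} 1.
By {\it normal rewards} we mean N($\mu,1$) rewards.
Here $U_s(b)=\bar X_s+\sqrt{2b/s}$.

\smallskip
{\sc Example} 2.
By {\it count rewards} we mean a regular family on the non-negative integers with positive mass at 0.
The Bernoulli, binomial, Poisson and geometric families are of this type.

\smallskip
{\sc Example} 3.
{\it Exponential rewards} have density $\mu^{-1}e^{-x/\mu}$ on $x>0$.
Here $I_u(x)=\frac xu-1-\log\frac xu$.

\smallskip
{\sc Example} 4.
For N($\mu_k,\sigma_k^2$) rewards with unknown variances, Chan and Hu start with two rewards from each arm and apply
\begin{equation}\label{Ut}
U_s(b)=\bar X_s+\widehat\sigma_s\sqrt{e^{2b/(s-1)}-1},\qquad
\widehat\sigma_s^2=s^{-1}\sum_{t=1}^s(X_t-\bar X_s)^2.
\end{equation}
In $r(\bmu)$, $I_{\mu_*}(\mu_k)$ is replaced by $J_{\mu_*}(\mu_k,\sigma_k)$, where $J_u(x,\sigma)=\frac12\log[1+(u-x)^2/\sigma^2]$.
This two-dimensional family is considered only in Theorem \ref{thm4}(d).

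\section{Regret lower bound and uniform optimality}

Fix a compact interval $\cI\subset(a,a')$ of positive length, and let
$$W_{NK}=\sup\{R_N(\bmu)/r(\bmu):\bmu\in\cI^K,\ r(\bmu)>0\}.$$
The gaps can be arbitrarily small, and there can be any number of optimal arms.
This class and that of Chan and Hu are not nested, as they bound the gaps from below but let the means grow slowly.
We check in Section 6.2 that their lower bound carries over: every bandit algorithm satisfies
\begin{equation}\label{all}
W_{NK}\ge[1+o(1)]\ell\quad\mbox{as }M\to\infty.
\end{equation}

Since UCB does not use $N$, we judge it on all sample sizes up to a limit that may depend on $K$.
A {\it range} is a set of pairs $(K,N)$, $2\le K\le N$, on which $M$ is unbounded, and which contains $(K,n)$ for $K\le n\le N$ whenever it contains $(K,N)$.
Examples are the pairs with a given $K$, the pairs with $K\ge N^\zeta$ for a given $0<\zeta<1$, and all pairs.
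Limits are taken as $M\to\infty$ within the range.
We say that UCB is {\it uniformly optimal} on a range if $W_{NK}\sim\ell$ there.

\begin{thm}\label{thm1}
Consider any regular family and any range.

{\rm (a)} There exists $c>0$, depending only on the family and $\cI$, such that if $b_{NK}\sim\ell$, then
$$W_{NK}\ge[1+o(1)]\ell+c(G_{NK}-G_{N'K}),\quad\mbox{where }N'=\lceil\sqrt{KN}\rceil.$$

{\rm (b)} If {\rm (\ref{B})} holds and UCB is uniformly optimal, then $b_{NK}\sim\ell$ and $G_{NK}=o(\ell)$.
\end{thm}

The instance behind Theorem \ref{thm1} has one arm at gap $1/\ell$ and the other inferior arms at a constant gap, so that $r(\bmu)$ is of order $K+\ell$.
For $b$ of order $\ell$, the confidence bound of the best arm falls below the second best mean with probability of order at least $\sqrt b\,e^{-b}$.
Each step spent in that state costs at least $1/\ell$.
Dividing by $r(\bmu)$ gives the summand of $G_{NK}$.
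The next theorem shows that for normal and count rewards no instance is substantially worse.

\begin{thm}\label{thm2}
Consider any regular family.
For $\epsilon>0$ there exists $C_\epsilon$, depending only on $\epsilon$, the family and $\cI$, such that for all $2\le K\le N$,
$$W_{NK}\le(1+\epsilon)b_{NK}+C_\epsilon(1+H_{NK}).$$
For normal and count rewards, $H_{NK}$ can be replaced by $G_{NK}$.
\end{thm}

\begin{cor}\label{cor1}
Assume {\rm (\ref{B})} on a range.
For normal and count rewards, UCB is uniformly optimal if and only if $G_{NK}=o(\ell)$.
For exponential rewards, it is uniformly optimal if and only if $H_{NK}=o(\ell)$.
\end{cor}

By Theorem \ref{thm2}, UCB-Large is uniformly optimal in every regular family when $b_m\sim\log m$ and $b_m-\log m\to\infty$.
The next two examples are for normal and count rewards.
We write $x\asymp y$ when $x/y$ is bounded away from 0 and $\infty$.

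\smallskip
{\sc Example} 5.
Let $g\ge1$ be non-decreasing with $g(u)=o(u)$, and let
$$b_{nK}=\log\frac{n}{(K+u)\sqrt u}+g(u),\quad\mbox{where }u=1+\log(n/K).$$
This is positive and increasing in $n$, and $1+b_{nK}\asymp u$.
The summand of $G_{NK}$ is of order $e^{-g(u)}/n$.
Hence on every range, UCB is uniformly optimal if and only if $g(u)\to\infty$.
The largest permissible adjustment thus divides $n$ not by $K$, but by slightly less than $(K+u)\sqrt u$.

\smallskip
{\sc Example} 6.
Consider UCB-Large with $b_m=\log m-\alpha\log(1+\log m)+O(1)$ for some $\alpha\ge0$.
Here
$$G_{NK}\asymp\int_0^\ell\frac{K(1+t)^{\alpha-1/2}}{K+t}\,dt,\qquad
G_{NK}-G_{N'K}\asymp\frac{K\ell^{\alpha+1/2}}{K+\ell}.$$
By Theorems \ref{thm1}(a) and \ref{thm2}, along any sequence with $M\to\infty$,
$$W_{NK}\sim\ell\quad\Longleftrightarrow\quad\alpha<\tfrac12\ \mbox{ or }\ K=o(\ell^{3/2-\alpha}).$$
For fixed $K$ the condition is $\alpha<\frac32$, the exponent in Lai's sufficient condition.
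For $K=N^{\zeta+o(1)}$, $0<\zeta<1$, it is $\alpha<\frac12$.
In particular $b_m=\log m$ needs no perturbation of $K$ when the means lie in $\cI$.

\section{Regret and optimality for fixed gaps}

\subsection{Exact regret for normal and exponential rewards}

Fix $\mu_1>\mu_2$ in $\cI$, and let $\Delta=\mu_1-\mu_2$.
With $\Phi$ the standard normal distribution function, let
$$\pi(b)=\left\{\begin{array}{ll}\Phi(-\Delta-\sqrt{2b})&\mbox{for normal rewards,}\\
\kappa e^{-b}&\mbox{for exponential rewards,}\end{array}\right.
\qquad\kappa=\sum_{s=1}^\infty\frac1{s!}\Big(\frac{s\mu_2}{e\mu_1}\Big)^s.$$

\begin{thm}\label{thm3}
Consider normal or exponential rewards, and let $b_{NK}\sim\chi\ell$ on a range, for some $\chi>0$.
Uniformly over $\mu_3,\ldots,\mu_K\le\mu_2$ in $\cI$,
\begin{equation}\label{exact}
R_N(\bmu)\sim r(\bmu)b_{NK}+\Delta\sum_{n=K}^{N-1}\pi(b_{nK}).
\end{equation}
\end{thm}

{\sc Example} 7.
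For exponential rewards, UCB-Large with $b_m=\log m$ has
$$R_N(\bmu)\sim[r(\bmu)+K\Delta\kappa]\log(N/K),$$
and the two terms in brackets are of the same order at every arm size.
For fixed $K$, the customary coefficient $\log n$ gives $R_N(\bmu)\sim[r(\bmu)+\Delta\kappa]\log N$.
It misses the Lai--Robbins bound at every $\bmu$ with a unique optimal arm.

\smallskip
{\sc Example} 8.
Consider normal rewards and the smaller coefficients that Chan and Hu simulated.
For $b_m=\chi\log m$ with $\chi<1$,
$$R_N(\bmu)=KM^{1-\chi}\exp\{-[\Delta+o(1)]\sqrt{2\chi\ell}\}.$$
For $b_m=\log(e-1+m)-\sqrt{\log(e-1+m)}$ and $\Delta<1/\sqrt2$,
$$R_N(\bmu)=K\exp\{[1-\sqrt2\Delta+o(1)]\sqrt\ell\}.$$
In both cases the regret per arm eventually exceeds every power of $\ell$.

\subsection{Pointwise optimality for fixed arm size}

Fix $K$ and write $b_n$ for $b_{nK}$.
We say that UCB is {\it pointwise optimal} if $R_N(\bmu)\le[r(\bmu)+o(1)]\log N$ at every parameter value.

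\begin{thm}\label{thm4}
Let $K$ be fixed, and assume that $b_n\le[1+o(1)]\log n$.

{\rm (a)} In any regular family, UCB is pointwise optimal if and only if
\begin{equation}\label{crit}
\sum_{n=K}^{N}p(b_n;\mu,v)=o(\log N)\quad\mbox{for all }a<v<\mu<a'.
\end{equation}

{\rm (b)} If $a$ is an atom of the rewards, or if $\Theta$ is bounded below, then UCB is pointwise optimal if and only if $b_n\sim\log n$.
In every other regular family there is a non-decreasing $b_n\sim\log n$ for which UCB is not pointwise optimal.

{\rm (c)} For normal rewards, UCB is pointwise optimal if and only if $(\log n-b_n)^+=o(\sqrt{\log n})$.

{\rm (d)} For exponential rewards, and for normal rewards with unknown variances under {\rm (\ref{Ut})}, UCB is pointwise optimal if and only if $\sum_{n=K}^Ne^{-b_n}=o(\log N)$.
\end{thm}

Part (b) identifies the families in which the claim of Burnetas and Katehakis holds.
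The same division of families appears in Fan and Glynn (2021) under the name of discrimination equivalence.
Part (c) shows that the lower tolerance $o(\sqrt{\log m})$ in Theorem 2 of Chan and Hu is exact.
Their Theorem 4, for unknown variances, applies $b_m=\log m+\alpha\log(1+\log m)$ with $\alpha>1$.
By part (d) the exact requirement is $\alpha>0$.

\section{A lower bound for polynomially decreasing gaps}

Consider normal rewards with $K=N^{\zeta+o(1)}$, $0\le\zeta<1$, and gaps of at least $d_N\asymp N^{-\eta}$, where $0<\eta<\frac{1-\zeta}2$.
Measure the worst-case regret in units of $2(K-1)d_N^{-1}\log N$.
Theorem 5 of Chan and Hu gives the lower bound $1-\zeta-2\eta$ for uniformly good algorithms.
Their Theorem 6 shows that UCB-Large comes arbitrarily close to $1-\zeta-\eta$.
For UCB with a common coefficient it is the upper bound that is sharp, and two instances in their class suffice to show this.

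\begin{thm}\label{thm5}
In the above setting let $\bmu^d=(d,0,\ldots,0)$.
For UCB with $b_{NK}=O(\log N)$,
$$\liminf_{N\to\infty}\frac{\max\{R_N(\bmu^1),R_N(\bmu^{d_N})\}}{2(K-1)d_N^{-1}\log N}\ge1-\zeta-\eta.$$
\end{thm}

\section{Proofs of (\ref{all}) and Theorems \ref{thm1} and \ref{thm2}}

We state five lemmas in Section 6.1, apply them in Sections 6.3 and 6.4, and prove them in Section 6.5.

\subsection{Preliminaries}

Fix a compact interval $\cI'\subset(a,a')$ whose interior contains $\cI$.
The letters $c$ and $C$ denote positive constants that may change from line to line.
In this section they depend only on the family and these intervals.
By (\ref{I}), for $x<u$ and $u'$ in $\cI'$ with $|u'-u|\le\delta(u-x)$, $\delta\le1$,
\begin{equation}\label{quad}
\theta_u-\theta_x\asymp u-x,\quad I_u(x)\asymp(u-x)^2,\quad|I_{u'}(x)-I_u(x)|\le C\delta I_u(x).
\end{equation}
The likelihood ratio of the first $s$ rewards is
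\begin{equation}\label{LR}
\frac{dP_\mu}{dP_v}=e^{s[I_v(\bar X_s)-I_\mu(\bar X_s)]}=e^{-(\theta_\mu-\theta_v)(sv-S_s)-sI_\mu(v)}.
\end{equation}
By Ville's inequality, under $P_v$ it ever reaches $e^t$ with probability at most $e^{-t}$.
A standard consequence is the maximal Chernoff bound
\begin{equation}\label{max}
P_v(\bar X_s\le v\mbox{ and }I_v(\bar X_s)\ge t\mbox{ for some }s\ge s_0)\le e^{-s_0t}.
\end{equation}
When $b$ and $v$ are understood, let $F_s=\{U_s(b)\le v\}$ and $F(B)=\bigcup_{s\in B}F_s$.
By (\ref{Uv}), (\ref{LR}) and (\ref{max}),
\begin{equation}\label{peel}
P_v(F([s_0,s_1]))\le e^{-bs_0/s_1},\qquad P_\mu(F_s)\le e^{-b-sI_\mu(v)}\mbox{ for }\mu>v.
\end{equation}

Let $\Omega_k(b,v)=\{U_{ks}(b)\le v\mbox{ for some }s\}$.
These events are independent over $k$, and all of them occur if $U_*^n\le v$ and $b\le b_{nK}$.

\begin{lem}\label{lemcount}
For $\epsilon>0$ there exists $C_\epsilon$ such that for $\mu<v$ in $\cI'$ and $b\ge0$,
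$$E_\mu\#\{s:U_s(b)>v\}\le\frac{(1+\epsilon)b+C_\epsilon}{I_v(\mu)}.$$
\end{lem}

\begin{lem}\label{lemup}
Let $v<\mu$ in $\cI'$, $y=\mu-v$ and $b\ge0$.

{\rm (a)} In every regular family, $p(0;\mu,v)\le1-cy$ and $p(b;\mu,v)\le Ce^{-b}/y$.

{\rm (b)} For normal and count rewards,
$\displaystyle p(b;\mu,v)\le\frac{Ce^{-b}}{y(1+yb)\sqrt{1+b}}$.
\end{lem}

\begin{lem}\label{lemlow}
Let $\mu_0$ be the midpoint of $\cI$.
There exists $w\in\cI$, $w<\mu_0$, such that for $b$ large and all $v<\mu$ within $2/b$ of $\mu_0$,
$$P_\mu(U_s(b)\le v\mbox{ and }U_s(b/2)\le w\mbox{ for some }s\le Cb)\ge c\sqrt b\,e^{-b}.$$
\end{lem}

The order $\sqrt b\,e^{-b}$ is familiar from repeated significance tests, see Woodroofe (1982).
We give direct proofs because we need uniformity in $y$, all sample sizes, and lattice rewards.

\begin{lem}\label{lemtrap}
For $K\le n\le N$, $b\ge b_{nK}$ and $w,v\in(a,a')$,
\begin{align*}
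P_{\bmu}(n_1(n)\le T)\ge{}&P_{\mu_1}(U_s(b)\le v\mbox{ and }U_s(b/2)\le w\mbox{ for some }s\le T)\\
&\times[1-p(0;\mu_2,w)-p(b/2;\mu_2,v)].
\end{align*}
In addition,
\begin{equation}\label{trap}
P_{\bmu}(n_1(n)\le T)\ge p_T(b;\mu_1,v)[1-p(0;\mu_2,v)].
\end{equation}
\end{lem}

\begin{lem}\label{lemadd}
Let $\bmu\in\cI^K$ vary with $(K,N)$, with $\mu_1>\mu_2\ge\mu_k$ for $k\ge3$.
Let $\Delta=\mu_1-\mu_2$ and $b'=b_{\lceil N/2\rceil K}$.
If $b'\asymp b_{NK}\asymp\ell$ and $M\Delta^2/\ell\to\infty$ as $M\to\infty$, then for any positive integer $T$,
$$R_N(\bmu)\ge[1+o(1)]r(\bmu)b'+\Delta\sum_{n=n_0}^NP_{\bmu}(n_1(n)\le T),$$
where $n_0=\lceil r(\bmu)b'/\Delta\rceil+T+1$ and the $o(1)$ does not depend on $T$.
\end{lem}

\subsection{Proof of {\rm (\ref{all})}}

We may assume that $W_{NK}\le\ell$.
Fix $x<\mu_1<\lambda$ in $\cI$, let $\bmu=(\mu_1,x,\ldots,x)$, and for $k\ge2$ let $\blambda$ be $\bmu$ with its $k$th entry changed to $\lambda$.
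Both regrets are $O(K\ell)$, so $z=E_{\bmu}N_k/N$ and $z'=E_{\blambda}N_k/N$ satisfy $z=O(\ell/M)$ and $1-z'=O(\ell/M)$.
The fundamental inequality of Garivier, M\'enard and Stoltz (2019) states that
$$I_\lambda(x)E_{\bmu}N_k\ge z\log\tfrac z{z'}+(1-z)\log\tfrac{1-z}{1-z'}.$$
The right-hand side is at least $(1-z)\log\frac1{1-z'}-\log2\ge[1+o(1)]\ell$.
Sum over $k$ and let $\lambda\downarrow\mu_1$. $\square$

\subsection{Proof of Theorem \ref{thm1}}

Let $\mu_1=\mu_0+1/\ell$, $\mu_2=\mu_0$, and $\mu_k=\min\cI$ for $k\ge3$.
Then $\Delta=1/\ell$ and $r(\bmu)\asymp K+\ell$.
Let $v=\mu_0-1/\ell$, let $w$ be as in Lemma \ref{lemlow}, and let $\ell/4\le b\le2\ell$.
By Lemma \ref{lemup}(a), $1-p(0;\mu_2,w)\ge c$ and $p(b/2;\mu_2,v)\le C\ell e^{-\ell/8}\to0$.
Lemmas \ref{lemlow} and \ref{lemtrap} therefore give, for $T=\lceil C\ell\rceil$ and $M$ large,
\begin{equation}\label{stuck}
P_{\bmu}(n_1(n)\le T)\ge c\sqrt b\,e^{-b}\quad\mbox{if }\max(b_{nK},\ell/4)\le b\le2\ell.
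\end{equation}

(a) For $N'\le n\le N$ we have $b_{nK}\sim\log(n/K)$, so (\ref{stuck}) applies with $b=b_{nK}$.
In Lemma \ref{lemadd}, $b'\sim\ell$ and $n_0=O(K\ell^3)\le N'$.
Hence
$$\frac{R_N(\bmu)}{r(\bmu)}\ge[1+o(1)]\ell+\frac c{\ell(K+\ell)}\sum_{n=N'}^{N-1}\sqrt{b_{nK}}\,e^{-b_{nK}}.$$
This proves (a), since $b_{nK}\asymp\ell$ throughout the sum.

(b) Apply (\ref{stuck}) with $n=N$ and $b=\max(b_{NK},\ell/4)$.
By uniform optimality, for $M$ large,
$$2r(\bmu)\ell\ge R_N(\bmu)\ge c\ell^{-1}(N-T)e^{-b}.$$
Hence $e^b\ge cM/\ell^3$, and by (\ref{B}), $b_{NK}\sim\ell$.
Part (a) now gives $G_{NK}-G_{N'K}=o(\ell)$.

Given $\epsilon>0$, choose $M_0$ such that $G_{NK}-G_{N'K}\le\epsilon\ell$ and $\log(N'/K)\le\frac23\ell$ for all pairs in the range with $M\ge M_0$.
When $M<M_0$ we have $G_{NK}\le M_0$, as each summand is at most $1/K$.
Iterating $N\mapsto N'$ shows that $G_{NK}\le3\epsilon\ell+M_0$. $\square$

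\subsection{Proof of Theorem \ref{thm2}}

Order the arms so that $\mu_1\ge\mu_2\ge\cdots$.
Let $\Delta$ and $\bar\Delta$ be the smallest and largest positive gaps, let $K_0$ be the number of optimal arms, and let $\delta>0$ be small.
By (\ref{quad}), $r(\bmu)\ge c(K-K_0+\Delta^{-1})$.
The initial draws thus cost at most $Cr(\bmu)$.

Call a draw of an inferior arm $k$ at step $n\ge K$ {\it ordinary} if $U_*^n>\mu_1-\delta\Delta_k$.
Arm $k$ has at most $\#\{s:U_{ks}(b_{NK})>\mu_1-\delta\Delta_k\}$ ordinary draws.
By Lemma \ref{lemcount} and (\ref{quad}), the expected cost of the initial and ordinary draws is at most
\begin{equation}\label{ord}
r(\bmu)[(1+C\delta)b_{NK}+C_\delta].
\end{equation}

Fix $n$, and let $b=b_{nK}$ and $Z=\mu_1-U_*^n$.
An inferior draw at step $n$ that is not ordinary costs at most $\delta^{-1}\min(Z,\bar\Delta){\bf 1}_{\{Z\ge\delta\Delta\}}$.
Its expected cost is therefore at most $\delta^{-1}Q$, where
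$$Q=2\Delta P_{\bmu}(Z\ge\delta\Delta)+\int_{2\Delta}^{\max(2\Delta,\bar\Delta)}P_{\bmu}(Z\ge y)\,dy.$$
As in Lattimore (2016), we use the fact that all the good arms must be underestimated together: $Z\ge y$ implies $\Omega_k(b,\mu_1-y)$ for every $k$.
For $y\ge\delta\Delta$, Lemma \ref{lemup}(a) shows that arms $3,\ldots,K_0$ contribute a factor of at most $q=\exp[-c(K_0-2)^+\delta\Delta]$.
Since $qK_0\le2+C_\delta/\Delta$,
\begin{equation}\label{q}
q(K+\Delta^{-1})\le C_\delta r(\bmu).
\end{equation}

Consider normal or count rewards, and let $h=Ce^{-b}/\sqrt{1+b}$, with $C$ from Lemma \ref{lemup}(b).
Apply that lemma to arm 1 in the first term of $Q$, and to arms 1 and 2 in the integral, where $\mu_2-(\mu_1-y)\ge y/2$.
This gives
$$\frac Qq\le\frac{2h}{\delta(1+\delta\Delta b)}+\int_{2\Delta}^\infty\min\Big(1,\frac{2h^2}{y^2}\Big)dy
\le\frac{2h}{\delta^2(1+\Delta b)}+\min\Big(3h,\frac{h^2}\Delta\Big).$$
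As $hb\le C$, the right-hand side is at most $C_\delta h/(1+\Delta b)$.
By (\ref{q}) and $(1+\Delta b)(K+\Delta^{-1})\ge K+b$,
$$Q\le\frac{C_\delta r(\bmu)e^{-b}}{(K+b)\sqrt{1+b}}.$$
In a general family the same steps, with Lemma \ref{lemup}(a) and $h=Ce^{-b}$, give $Q\le C_\delta qh\le C_\delta r(\bmu)e^{-b}/K$.
Sum over $n$, add (\ref{ord}), and choose $\delta$ with $C\delta\le\epsilon$. $\square$

\subsection{Proofs of the lemmas}

{\sc Proof of Lemma} \ref{lemcount}.
Let $x=\mu+\delta(v-\mu)$.
By convexity and (\ref{quad}),
$$I_v(x)\ge I_v(\mu)-(\theta_v-\theta_\mu)(x-\mu)\ge(1-C\delta)I_v(\mu).$$
For $s\ge b/I_v(x)$, $U_s(b)>v$ implies $\bar X_s>x$, which has probability at most $e^{-sI_\mu(x)}$.
The expected count is thus at most $b/I_v(x)+1/I_\mu(x)$.
Since $I_\mu(x)\ge c\delta^2I_v(\mu)$, the lemma follows for $\delta$ small. $\square$

\medskip
{\sc Proof of Lemma} \ref{lemup}.
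Choose $c_0>0$ with $P_\mu(X_1\ge\mu+c_0)\ge c_0$ for all $\mu\in\cI'$.
If $X_1\ge\mu+c_0$ and $\bar X_s\le v$, then $\sum_{t=2}^s(v-X_t)\ge c_0$.
By (\ref{LR}), the ratio $dP_v/dP_\mu$ of $X_2,\ldots,X_s$ is then at least $e^{cy}$.
Ville's inequality gives $1-p(0;\mu,v)\ge c_0(1-e^{-cy})$, which is the first claim.

The other bounds are trivial for $b\le1$, as $y\le C$, so let $b\ge1$.
Since $I_v(x)\le C(v-x)^2$ for $v-c\le x\le v$, on $F_s$ we have $sv-S_s\ge c\min(s,\sqrt{sb})$.
Apply (\ref{LR}) at the first $s\in B$ for which $F_s$ occurs.
For bounded $B\subset[t,\infty)$ this gives
\begin{equation}\label{tilt}
P_\mu(F(B))\le e^{-cy\min(t,\sqrt{tb})}P_v(F(B)).
\end{equation}

(a) Treat each $s\le b$ separately, and cover $s>b$ by the blocks $[t_j,t_{j+1}]$, where $t_j=(b+j)^2/b$, $j\ge0$.
Here $bt_j/t_{j+1}\ge b-2$ and $\min(t_j,\sqrt{t_jb})=b+j$.
By (\ref{peel}) and (\ref{tilt}),
$$p(b;\mu,v)\le e^{-b}\sum_{s\ge1}e^{-cys}+e^{2-b}\sum_{j\ge0}e^{-cy(b+j)}\le Ce^{-b}/y.$$

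(b) Let $\phi(x)=x$ for normal rewards and $\phi(x)=\sqrt x$ for count rewards.
For $x<z\le v$ (with $x\ge0$ for count rewards),
\begin{equation}\label{phi}
I_z(x)\le C[\phi(z)-\phi(x)]^2,\qquad I_v(x)\ge c[\phi(v)-\phi(x)]^2.
\end{equation}
This is clear for normal rewards.
For count rewards, $V(w)\ge w-w^2$ and $E_wX_1^2$ increases in $w$, so $cw\le V(w)\le C$ for $0<w\le\max\cI'$.
By (\ref{I}), $I_z(x)\le C(z-x)^2/z$ and $I_v(x)\ge c(v-x)^2$, and (\ref{phi}) follows.

Discard those $s$ for which $F_s$ is impossible.
For the others $F_s=\{\bar X_s\le x_s\}$, where $x_s<v$ solves $sI_v(x_s)=b$.
We claim that if every $s\in B$ satisfies $s\le2t$ and $\phi(v)-\phi(x_s)\le C\sqrt{b/t}$, then
\begin{equation}\label{net}
P_v(F(B))\le C\sqrt b\,e^{-b}.
\end{equation}
For $s\in B$, let $i$ be the largest integer with $\phi(v)-i/\sqrt t>\phi(x_s)$, and define $z_i\in(x_s,v]$ by $\phi(z_i)=\phi(v)-i/\sqrt t$.
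Then $0\le i\le C\sqrt b$, and $sI_{z_i}(x_s)\le C$ by (\ref{phi}).
The function $I_v(x)-I_{z_i}(x)$ is linear and non-increasing in $x$.
Hence on $F_s$, the ratio $dP_{z_i}/dP_v$ at time $s$ is at least $e^{b-C}$.
Ville's inequality, summed over $i$, gives (\ref{net}).

By (\ref{phi}) the claim applies to $B=(t,2t]$ for $t=2^jb$, $j\ge0$.
Since $e^{-cx}\le C/[x(1+x)]$ for $x>0$, (\ref{tilt}) gives
\begin{equation}\label{big}
P_\mu(F((b,\infty)))\le C\sqrt b\,e^{-b}\sum_{j\ge0}e^{-cyb2^{j/2}}\le\frac{C\sqrt b\,e^{-b}}{yb(1+yb)}.
\end{equation}
It remains to obtain the same bound for $s\le b$.
For count rewards, $F_s$ requires $s\ge b/I_v(0)\ge cb$.
The claim applies to $B=[cb,b]$ with $t=b$, and the bound follows from (\ref{tilt}).
For normal rewards,
$$\sum_{s\le b}\Phi(-\sqrt{2b}-y\sqrt s)\le\frac{e^{-b}}{\sqrt b}\sum_{s\le b}e^{-y\sqrt{2bs}}
\le\frac{e^{-b}}{\sqrt b}\min\Big(b,\frac1{y^2b}\Big),$$
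which is again bounded by the right-hand side of (\ref{big}). $\square$

\medskip
{\sc Proof of Lemma} \ref{lemlow}.
Fix $x'<x''<\mu_0$ in $\cI$.
For real $s$ between $b/I_v(x')$ and $b/I_v(x'')$, let $x_s\in[x',x'']$ solve $sI_v(x_s)=b$.
Let $B$ be the set of integers in this interval.
Its size and its elements are of order $b$.
Choose $w\in(x'',\mu_0)$ such that $I_w>\frac12I_{\mu_0}$ on $[x',x'']$.
For $b$ large, $\bar X_s\le x_s$ then implies both $U_s(b)\le v$ and $U_s(b/2)\le w$.

Let $F_s'=\{sx_s-h\le S_s\le sx_s\}$ and $Y=\sum_{s\in B}{\bf 1}_{F_s'}$.
By the Berry--Esseen theorem we can choose the constant $h$ so that $P_{x_s}(F_s')\ge s^{-1/2}$ for $b$ large.
Since $sI_\mu(x_s)\le b+Cs(\mu-v)\le b+C$, (\ref{LR}) shows that $dP_\mu/dP_{x_s}\ge ce^{-b}$ on $F_s'$.
Hence
\begin{equation}\label{EY}
E_\mu Y\ge c\sqrt b\,e^{-b}.
\end{equation}

Differentiate $sI_v(x_s)=b$ and use $I_v(x)+I_x(v)=(\theta_v-\theta_x)(v-x)$.
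For some constant $c_1>0$,
$$\frac d{ds}(sx_s)=x_s+\frac{I_v(x_s)}{\theta_v-\theta_{x_s}}=v-\frac{I_{x_s}(v)}{\theta_v-\theta_{x_s}}\le\mu-c_1.$$
If $F_s'$ and $F_{s+j}'$ both occur, then $S_{s+j}-S_s\le h+j(\mu-c_1)$.
By the Chernoff bound, the probabilities of this inequality have a bounded sum over $j\ge1$.
Conditioning on the first $s\in B$ for which $F_s'$ occurs gives $E_\mu Y\le CP_\mu(Y\ge1)$, and the lemma follows from (\ref{EY}). $\square$

\medskip
{\sc Proof of Lemma} \ref{lemtrap}.
Suppose that $U_{1s}(b)\le v$ and $U_{1s}(b/2)\le w$ for some $s\le T$, and that neither $\Omega_2(0,w)$ nor $\Omega_2(b/2,v)$ occurs.
Consider a step before $n$ at which arm 1 has exactly $s$ rewards.
If the coefficient is at most $b/2$, then the bound of arm 1 is at most $w$ and that of arm 2 exceeds $w$.
Otherwise the coefficient lies in $(b/2,b]$, and the same holds with $v$ in place of $w$.
Arm 1 is not drawn in either case, so $n_1(n)\le s$.
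The first inequality follows from the independence of arms 1 and 2.
For (\ref{trap}) take $w=v$, and note that $\Omega_2(b/2,v)\subset\Omega_2(0,v)$. $\square$

\medskip
{\sc Proof of Lemma} \ref{lemadd}.
Fix a small $\epsilon>0$ and let $v=\mu_1+\epsilon\Delta$.
By Lemma \ref{lemcount}, the expected number of steps with $U_*^n>v$ is $O(K\ell/\Delta^2)=o(N)$.
With probability tending to 1, there is thus an $n\in[N/2,N)$ at which $U_{kn_k}(b')\le v$ for all $k$.

For $k\ge2$ let $t_k=(1-\epsilon)b'/I_v(\mu_k)$, which is at most $M$ for $M$ large.
Let $A_k=\{U_{ks}(b')\le v\mbox{ for some }s\le t_k\}$.
Cover $[1,M]$ by $O(\ell^2)$ blocks $[t,(1+1/b')t]$.
By (\ref{peel}), $P_v(A_k)=O(\ell^2e^{-b'})$.
Under $P_{\mu_k}$, the logarithm of $dP_{\mu_k}/dP_v$ for $\lfloor t_k\rfloor$ rewards has mean at most $(1-\epsilon)b'$ and, by (\ref{quad}), variance at most $Cb'$.
A change of measure and Chebyshev's inequality give
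$$P_{\mu_k}(A_k)\le e^{(1-\epsilon/2)b'}P_v(A_k)+C/(\epsilon^2b')\to0.$$
Hence $P_{\bmu}(N_k\ge t_k)\to1$ uniformly over $k\ge2$.

Let $\widehat R=\sum_k\Delta_kN_k$ and $\rho=r(\bmu)b'$.
By (\ref{quad}), $(1-C\epsilon)\rho\le\sum_{k\ge2}\Delta_kt_k\le\rho$.
Therefore
$$E_{\bmu}\min(\widehat R,\rho)\ge\sum_{k\ge2}\Delta_kE_{\bmu}\min(N_k,t_k)\ge[1-C\epsilon+o(1)]\rho.$$
Since $n_1(n)\le T$ implies $N-N_1\ge n-T$,
$$(\widehat R-\rho)^+\ge\Delta(N-N_1-\lceil\rho/\Delta\rceil)^+\ge\Delta\sum_{n=n_0}^N{\bf 1}_{\{n_1(n)\le T\}}.$$
Take expectations, add the two bounds, and let $\epsilon\to0$. $\square$

\section{Proofs of Theorems \ref{thm3}--\ref{thm5} and Corollary \ref{cor1}}

In this section constants may also depend on parameters that are held fixed.

\subsection{Proof of Theorem \ref{thm3}}

\begin{lem}\label{lempi}
Consider normal or exponential rewards, and let $v=\mu_2+O(1/b)$ as $b\to\infty$.
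Then $p(b;\mu_1,v)\sim\pi(b)$, and for $\epsilon>0$ there exists $T$ such that $p_T(b;\mu_1,v)\ge(1-\epsilon)\pi(b)$ for $b$ large.
For fixed $s$ and $w\in(a,\mu_2)$, $U_s(b)\le v$ implies $U_s(b/2)\le w$ when $b$ is large.
\end{lem}

{\sc Proof of Theorem} \ref{thm3}.
Here $r(\bmu)\asymp K$, so terms that are $o(K\ell)$ can be ignored.

For the lower bound apply Lemma \ref{lemtrap} with $b=b_{nK}$ and $v=\mu_2-1/b$.
By (\ref{max}), $p(0;\mu_2,w)\le e^{-I_{\mu_2}(w)}$, which is below $\epsilon$ for $w$ close enough to $a$.
By Lemma \ref{lemup}(a), $p(b/2;\mu_2,v)\le Cbe^{-b/2}$.
With $T$ from Lemma \ref{lempi},
$$P_{\bmu}(n_1(n)\le T)\ge(1-3\epsilon)\pi(b_{nK})\quad\mbox{for }n/K\mbox{ large}.$$
In Lemma \ref{lemadd} we have $b'\sim b_{NK}$ and $n_0\asymp K\ell$.
Since $\pi(b_{nK})\to0$ as $n/K\to\infty$, the terms of (\ref{exact}) with $n<n_0$ sum to $o(K\ell)$.
The lower bound follows.

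For the upper bound fix a small $\delta>0$ and let $y_j=\delta\Delta/(1+j)$.
Consider a draw of an arm $k\ge2$ at step $n\ge K$, and let $b=b_{nK}$ and $j=\lfloor b\rfloor$.
There are three cases.

(i) $U_*^n>\mu_1-\delta\Delta$.
The draw is ordinary, and is covered by (\ref{ord}).

(ii) $\mu_k+y_j<U_*^n\le\mu_1-\delta\Delta$.
For a given $j$ the number of such draws is at most
$${\bf 1}_{\Omega_1(j,\mu_1-\delta\Delta)}\sum_{k\ge2}\#\{s:U_{ks}(j+1)>\mu_k+y_j\}.$$
By independence and Lemmas \ref{lemcount} and \ref{lemup}(a), its mean is at most $C_\delta K(1+j)^3e^{-j}$.
The sum over $j$ is $O(K)$.

(iii) $U_*^n\le\mu_k+y_j$.
Then $\Omega_1(b,\mu_2+y_j)$ occurs, and if $\Delta_k>(1+2\delta)\Delta$, so does $\Omega_2(b,\mu_2-\delta\Delta)$.
By Lemmas \ref{lemup}(a) and \ref{lempi}, the expected cost of this case at step $n$ is at most
$$p(b;\mu_1,\mu_2+y_j)[(1+2\delta)\Delta+C_\delta e^{-b}]\le(1+3\delta)\Delta\pi(b)$$
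for $b$ large, that is for all but $O(K)$ values of $n$.

Add the three cases and let $\delta\to0$. $\square$

\medskip
{\sc Proof of Lemma} \ref{lempi}.
For normal rewards, $P_{\mu_1}(F_s)=\Phi(-\sqrt{2b}-y\sqrt s)$ with $y=\Delta+O(1/b)$.
Hence $P_{\mu_1}(F_1)\sim\pi(b)$.
Since $\Phi(-x-t)\le e^{-xt}\Phi(-x)$ for $x,t\ge0$,
$$\sum_{s\ge2}P_{\mu_1}(F_s)\le P_{\mu_1}(F_1)\sum_{s\ge2}e^{-y(\sqrt s-1)\sqrt{2b}}=o(\pi(b)).$$
The last claim holds because $U_s(b)-U_s(b/2)=(\sqrt2-1)\sqrt{b/s}$.

For exponential rewards and fixed $s$, $F_s=\{\bar X_s\le x_s\}$ with $x_s\sim\mu_2e^{-1-b/s}$.
As $S_s$ is gamma distributed,
$$P_{\mu_1}(F_s)\sim\frac{(sx_s/\mu_1)^s}{s!}\sim\frac1{s!}\Big(\frac{s\mu_2}{e\mu_1}\Big)^se^{-b}.$$
For fixed $s<t$, $P_{\mu_1}(F_s\cap F_t)\le P_{\mu_1}(F_s)P_{\mu_1}(X_t\le tx_t)=o(e^{-b})$.
By (\ref{peel}), the events with $s>T$ contribute at most $Ce^{-b-cT}$.
This gives the first two claims.
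The last holds because $x_s\to0$ and $I_w(x)\ge I_v(x)-\log(v/w)$. $\square$

\subsection{Proof of Corollary \ref{cor1}}

Sufficiency follows from Theorem \ref{thm2} and (\ref{all}).
Necessity for normal and count rewards is Theorem \ref{thm1}(b).
For exponential rewards, uniform optimality implies $b_{NK}\sim\ell$ by Theorem \ref{thm1}(b).
Theorem \ref{thm3} then gives $W_{NK}\ge[1+o(1)](\ell+cH_{NK})$, so $H_{NK}=o(\ell)$. $\square$

\subsection{Proof of Theorem \ref{thm4}}

(a) In the notation of Section 6.4, an inferior draw that is not ordinary implies $\Omega_1(b_n,\mu_1-\delta\Delta)$.
The regret is thus at most (\ref{ord}) plus $\bar\Delta\sum_{n=K}^Np(b_n;\mu_1,\mu_1-\delta\Delta)$.
Letting $\delta\to0$ shows that (\ref{crit}) is sufficient.

Conversely let UCB be pointwise optimal.
Given $v<\mu$, let $\mu_1=\mu$ and $\mu_k=(\mu+v)/2$ for $k\ge2$, and let $T=\lceil2\log N/I_\mu(v)\rceil$.
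By (\ref{peel}), $p_T(b;\mu,v)\ge p(b;\mu,v)-CN^{-2}$ for all $b$.
By (\ref{trap}) and Lemma \ref{lemup}(a),
\begin{equation}\label{point}
P_{\bmu}(n_1(n)\le T)\ge c\,p(b_n;\mu,v)-CN^{-2},\quad K\le n\le N.
\end{equation}
Since $R_N(\bmu)=O(\log N)$, the case $n=N$ shows that
\begin{equation}\label{pN}
p(b_N;\mu,v)=O(N^{-1}\log N).
\end{equation}
For $a<x<v$ and $s=\lceil b/I_v(x)\rceil$, $F_s$ contains $\{\bar X_s\le x\}$.
By Cram\'er's theorem,
\begin{equation}\label{cramer}
p(b;\mu,v)\ge\exp\{-[1+o(1)]bI_\mu(x)/I_v(x)\}\quad\mbox{as }b\to\infty.
\end{equation}
By (\ref{pN}) and (\ref{cramer}), $\liminf b_N/\log N\ge I_v(x)/I_\mu(x)$.
As $\mu$ can be taken arbitrarily close to $v$, $b_N\sim\log N$.

Lemma \ref{lemadd} now applies, with $n_0=O(\log N)$.
Together with (\ref{point}) and optimality it gives $\sum_{n=n_0}^Np(b_n;\mu,v)=o(\log N)$.
The terms with $n<n_0$ also sum to $o(\log N)$, because $p(b_n;\mu,v)\to0$.
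This proves (\ref{crit}).

\smallskip
(b) We have just seen that $b_n\sim\log n$ is necessary.
If $a$ is an atom, then $I_v(a)<\infty$ and $I_v$ is convex.
If $\Theta$ is bounded below, then $|I_v'(x)|=\theta_v-\theta_x$ is bounded for $x\le v$.
In both cases $I_v(x)\le C(v-x)$ for all possible sample means $x\le v$, so $sv-S_s\ge cb$ on $F_s$.
By (\ref{LR}) and (\ref{peel}), $P_\mu(F_s)\le e^{-(1+c)b-sI_\mu(v)}$.
Hence $p(b;\mu,v)\le Ce^{-(1+c)b}$, and (\ref{crit}) holds whenever $b_n\sim\log n$.

In the other families, either $a$ is finite and not an atom, or $a=\inf\Theta=-\infty$.
In both cases $I_v(x)/(1+|x|)\to\infty$ as $x\downarrow a$.
Since $I_\mu-I_v$ is linear, $I_\mu(x)/I_v(x)\to1$.
Fix $v<\mu$.
By (\ref{peel}) and (\ref{cramer}), $p(b;\mu,v)=e^{-[1+o(1)]b}$.
Let $b_n$ be the largest integer $b\ge0$ with $p(b;\mu,v)\ge n^{-1}\log(en)$, or 0 if there is none.
Then $b_n$ is non-decreasing, $b_n\sim\log n$, and (\ref{crit}) fails.

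\smallskip
(c) By Lemma \ref{lempi}, $p(b;\mu,\mu-y)=\exp\{-b-[y+o(1)]\sqrt{2b}\}$ for each $y>0$.
If $(\log n-b_n)^+=o(\sqrt{\log n})$, then $p(b_n;\mu,\mu-y)=o(1/n)$ and (\ref{crit}) holds.
Conversely (\ref{pN}) gives $\limsup(\log N-b_N)/\sqrt{\log N}\le\sqrt2y$ for every $y>0$.

\smallskip
(d) For exponential rewards $p(b;\mu,v)\asymp e^{-b}$ by Lemma \ref{lempi}, so (a) applies.

For unknown variances define $p$ by (\ref{p}) and (\ref{Ut}), with $s\ge2$.
We first show that $p\asymp e^{-b}$ here too.
Under N($v,\sigma^2$), the ratio $\widehat\sigma_s^2/[\widehat\sigma_s^2+(\bar X_s-v)^2]$ has the Beta($\frac{s-1}2,\frac12$) distribution, which is stochastically larger than Beta($\frac{s-1}2,1$).
On $F_s$ this ratio is at most $e^{-2b/(s-1)}$, so $F_s$ has probability at most $e^{-b}$.
Since $\bar X_s\le v$ on $F_s$, a change of mean from $v$ to $\mu$ gives
$$p(b;\mu,v)\le e^{-b}\sum_{s\ge2}e^{-s(\mu-v)^2/(2\sigma^2)}\le Ce^{-b}.$$
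In the other direction, $\bar X_2$ and $\widehat\sigma_2=|X_1-X_2|/2$ are independent, so
$$p_2(b;\mu,v)\ge P(\bar X_2\le v-1)P(\widehat\sigma_2\le e^{-b})\ge ce^{-b}.$$

Next, (\ref{Uv}) holds with $(s-1)J_v(\bar X_s,\widehat\sigma_s)$ in place of $sI_v(\bar X_s)$.
Fix an arm with parameters $(\mu,\sigma)$, and let $v>\mu$.
The probability that $(\bar X_s,\widehat\sigma_s)$ lies outside a fixed neighborhood of $(\mu,\sigma)$ is exponentially small in $s$.
Hence Lemma \ref{lemcount} holds at fixed parameters, with $J_v(\mu,\sigma)$ in place of $I_v(\mu)$.
Almost surely $(s-1)J_v(\bar X_s,\widehat\sigma_s)$ is finite for all $s\ge2$ and asymptotic to $sJ_v(\mu,\sigma)$.
Hence the events $A_k$ in the proof of Lemma \ref{lemadd} have probability tending to 0, and that lemma also holds at fixed parameters.
The proof of (\ref{trap}) is unchanged for $n\ge2K$.

The proof of (a) now applies with $T=2$, and with $p\asymp p_2\asymp e^{-b}$ in place of (\ref{peel}) and (\ref{cramer}). $\square$

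\subsection{Proof of Theorem \ref{thm5}}

Let $\gamma=1-\zeta-\eta$, $0<\epsilon<\gamma$ and $b'=b_{\lceil N/2\rceil K}$.
Consider first those $N$ for which $b'\le(\gamma-\epsilon)\log N$.
By (\ref{trap}) with $n=\lceil N/2\rceil$, $T=1$ and $v=-1$,
$$R_N(\bmu^1)\ge c(N/2-1)\Phi(-2-\sqrt{2b'})\ge N^{\zeta+\eta+\epsilon+o(1)},$$
which is of larger order than $Kd_N^{-1}\log N$.

For the other $N$ we have $b'\asymp b_{NK}\asymp\ell$, and $Md_N^2/\ell\to\infty$ because $\zeta+2\eta<1$.
By Lemma \ref{lemadd},
$$R_N(\bmu^{d_N})\ge[\gamma-\epsilon+o(1)]\,2(K-1)d_N^{-1}\log N.$$
Let $\epsilon\to0$. $\square$

\end{document}
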